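# A PHASE TRANSITION IN DIRECTIONAL LOG-DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the unpenalized maximum likelihood estimator in the exponential family generated by the $N$ spherical harmonics of degree at most $m$ on $S^d$, $d\ge2$. The $n$ observations come from a fixed, strictly positive, Hölder continuous density $f$, and $m,n\to\infty$ with $N/n\to\delta$. We prove that there is a constant $\delta_*\in[d+1,2^d]$, depending only on $d$, such that the Kullback-Leibler loss is bounded in probability if $\delta<\delta_*\min f$ and diverges if $\delta>\delta_*\min f$. Nonexistence of the estimator counts as infinite loss. In particular, when $\min f>1/(d+1)$ the loss can stay bounded with more parameters than observations. The loss tends to zero if and only if $\delta=0$, and it is then asymptotically the approximation error plus $N/(2n)$. The constant $\delta_*$ is characterized through a Poisson process, but its exact value is not determined.

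*AMS subject classifications.* Primary 62G07, 62H11; Secondary 62G20, 42C10, 60G55.

*Keywords.* Kullback-Leibler information, maximum likelihood, phase transition, random sampling, spherical harmonics.

## 1. INTRODUCTION

Fitting a log-density by a series expansion produces an estimate that is itself a density and that can be made as flexible as one wishes. The basic question is how many terms a sample can support. After the work of Crain (1974, 1976), Barron and Sheu (1991) showed, under approximation conditions, that the Kullback-Leibler estimation error with $N$ terms is of order $N/n$ when $N^2/n\to0$. Stone (1990) developed a corresponding theory for logsplines.

For directional data the natural families are those of Beran (1979), which extend the von Mises-Fisher and Bingham models by adding spherical harmonics. Cohen and Welling (2015) showed how to fit them at high degree. Huh, Kim, Koo and Park (2004) established the minimax rate on $S^d$ for Sobolev smoothness above $d/2$. Their bound on the estimation error also requires $N^2/n\to0$.

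General likelihood expansions in growing dimension (Portnoy, 1988; Spokoiny, 2024) do not remove this restriction. They depend on third moments, and a spherical polynomial of unit variance can have a third moment of order $N^{1/2}$. Larger models can be treated by imposing a bound on the fitted log-density, as Klopp and Noskov (2026) do on compact manifolds, but this changes the estimator. When $N$ is proportional to $n$, a sharp transition is known for logistic regression with Gaussian covariates (Candès and Sur, 2020). Harmonic bases present a different obstacle: the sample leaves holes that are arbitrarily many wavelengths wide. Such holes destroy uniform sampling inequalities (Bass and Gröchenig, 2010), and they make the Kullback-Leibler loss of a histogram infinite.

We show that the harmonic estimator survives these holes. For $d\ge2$ and a strictly positive Hölder density $f$, its loss passes from bounded to divergent at the single ratio $N/n=\delta_*\min f$. The constant $\delta_*$ does not depend on $f$, and on the ordinary sphere it lies between 3 and 4. Thus, for a nearly uniform density on $S^2$, the loss stays bounded with almost three parameters per observation. The reason is that the likelihood can escape to infinity only along a polynomial of one sign that vanishes at the data. Its gradient then vanishes there too, so each observation imposes $d+1$ conditions.

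Two arguments carry the proof. The first multiplies a polynomial by a square that vanishes wherever the sample is locally inadequate. This turns a qualitative uniqueness property of the Poisson process into a sampling inequality whose random weight has moments of all orders. The second rules out deep troughs in the fitted log-density. If they were present, removing them and dilating the picture slightly would give a second sample with the same distribution and a larger maximized likelihood. We also borrow the maximal function of Peetre (1975), Beurling's method of weak limits as used on spheres by Marzo and Pridhnani (2014), and the proof by Nitzan and Olevskii (2012) of the density theorem of Landau (1967).

Section 2 describes the model and defines $\delta_*$. The results are stated in Section 3 and proved in Section 4.

## 2. THE MODEL AND THE CRITICAL RATIO

Throughout, $d\ge2$. Let $\sigma$ be the uniform probability measure on $S^d$ and $\vartheta(x,y)$ the geodesic distance. Integrals and the norms $\|\cdot\|_b$ on the sphere refer to $\sigma$ unless otherwise indicated. Let $\mathcal P_m$ be the space of real spherical polynomials of degree at most $m$, and put
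$$N=\dim\mathcal P_m\sim 2m^d/d!.$$
By the addition formula, $\|q\|_\infty^2\le N\|q\|_2^2$ for $q\in\mathcal P_m$. See Müller (1998) and Dai and Xu (2013) for background.

### 2.1. Likelihood estimation

Let $X_1,\dots,X_n$ be independent with law $P=f\sigma$, where $\log f$ is bounded, and let $\mu$ be their empirical measure. We write $Pq$ and $\mu q$ for integrals. Define
$$\Phi(s;\mu)=\mu s-\int e^s+1,\qquad G(\mu)=\sup_{s\in\mathcal P_m}\Phi(s;\mu)\in[0,\infty].$$
A maximizer $\hat s$, if there is one, is unique and satisfies
$$\int q\,e^{\hat s}=\mu q,\qquad q\in\mathcal P_m. \tag{2.1}$$
Then $f_{\rm ml}=e^{\hat s}$ is the maximum likelihood estimator (MLE). It exists exactly when no nonzero nonnegative element of $\mathcal P_m$ vanishes on the sample. Its loss is $D(f\|f_{\rm ml})=\int f\log(f/f_{\rm ml})$, which we set equal to $\infty$ when the MLE does not exist.

Let $\phi(t)=e^t-1-t$. The functional $P\phi(s-\log f)$ is strictly convex and coercive on $\mathcal P_m$. Its minimizer $s_0$ gives the information projection $f_{\rm kl}=e^{s_0}$, which satisfies (2.1) with $P$ in place of $\mu$. The minimum value is
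$$D_m=D(f\|f_{\rm kl}).$$

### 2.2. The critical ratio

Let $\mathcal B_t$ consist of the real continuous functions on $\mathbb R^d$ of polynomial growth whose Fourier transforms are supported in $\{|\xi|\le t\}$. Such functions are real analytic. Put $\tau_d=(2\pi)^{-d}\operatorname{vol}\{|\xi|\le1\}$, and let $\Xi_\lambda$ be a Poisson process on $\mathbb R^d$ of intensity $\lambda\tau_d$. Since $N\sim\tau_d\operatorname{area}(S^d)m^d$, the sample near $x$ resembles $\Xi_{nf(x)/N}$ in the coordinates $v\mapsto\exp_x(v/m)$.

Consider the event that some nonzero nonnegative $F\in\mathcal B_1$ vanishes on $\Xi_\lambda$. It is measurable, because these functions form a countable union of compact sets for locally uniform convergence. It is translation invariant, so its probability is zero or one, and this probability is nonincreasing in $\lambda$. Let $\lambda_*$ be the value at which it changes from one to zero, and define
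$$\delta_*=1/\lambda_*.$$

## 3. ASYMPTOTIC RESULTS

**THEOREM 3.1.** *For every $d\ge2$, $\ d+1\le\delta_*\le2^d$.*

The remaining results use the following assumption.

**(A)** *The dimension $d\ge2$ and the density $f$ are fixed, $f$ is Hölder continuous of some positive order, and $f_{\min}=\min f>0$. Moreover $m=m_n\to\infty$ and $N/n\to\delta\in[0,\infty]$ as $n\to\infty$.*

By Sobolev embedding, the conditions on $f$ hold for every density in the classes of Huh *et al.* (2004).

**THEOREM 3.2.** *Assume* (A).

(i) *If $\delta<\delta_*f_{\min}$, then the MLE exists with probability tending to one, and $D(f\|f_{\rm ml})=O_{\rm p}(1)$.*

(ii) *If $\delta>\delta_*f_{\min}$, then $D(f\|f_{\rm ml})\to\infty$ in probability.*

Part (ii) is more than a statement of nonexistence. If $\delta_*f_{\min}<\delta<1$, then eventually $n\ge N$ and the MLE exists almost surely, yet its loss diverges. We do not treat the boundary case $\delta=\delta_*f_{\min}$.

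**THEOREM 3.3.** *Assume* (A).

(i) *If $\delta=0$, then*
$$D(f\|f_{\rm ml})=(1+o_{\rm p}(1))\Big(D_m+\frac N{2n}\Big).$$

(ii) *If $\delta>0$, there is $c>0$ such that $D(f\|f_{\rm ml})>c$ with probability tending to one.*

If $\log f\in C^\alpha$, Jackson's theorem gives $D_m=O(m^{-2\alpha})$. The two theorems therefore have the following consequence.

**COROLLARY 3.1.** *Under* (A), *$D(f\|f_{\rm ml})$ has exact order $D_m+N/n$ in probability whenever $\delta<\delta_*f_{\min}$. It tends to zero in probability if and only if $\delta=0$. If $\log f\in C^\alpha$ for some $\alpha>0$ and $m\asymp n^{1/(2\alpha+d)}$, it is $O_{\rm p}(n^{-2\alpha/(2\alpha+d)})$.*

## 4. PROOFS

Constants $c,C>0$ do not depend on $m$ or $n$, which are taken sufficiently large. Put $w(x,y)=1+m\vartheta(x,y)$, so that
$$w(x,z)\le w(x,y)w(y,z),\qquad N\int w(x,\cdot)^{-d-1}\le C.$$
We write $B(x,R)$ for the cap with center $x$ and radius $R/m$.

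On a great circle, $q\in\mathcal P_k$ is a trigonometric polynomial of degree at most $k$. Hence $|\nabla q|\le k\|q\|_\infty$, and the extension to a complex angle $z$ is bounded by $e^{k|z|}\|q\|_\infty$. Fix a maximal $1/(4m)$-separated subset of $S^d$ and call its elements *sites*. Every $q\in\mathcal P_{2m}$ satisfies $|q|\ge\|q\|_\infty/2$ at some site.

We localize with
$$\beta_{r,x}(y)=\frac1{2r+1}\sum_{|j|\le r}\cos(j\vartheta(x,y))\in\mathcal P_r,\qquad \beta_{r,x}(x)=1,\quad |\beta_{r,x}|\le\min\Big(1,\frac2{r\vartheta}\Big).$$
For a fixed integer $j>d$, normalizing $\beta_{\lfloor k/(2j)\rfloor,x}^{2j}$ gives a symmetric kernel $J_k$ of degree at most $k$ with
$$\int J_k(x,\cdot)=1,\qquad 0\le J_k(x,y)\le C_jk^d(1+k\vartheta(x,y))^{-2j}. \tag{4.1}$$
We also use the elementary bound
$$\big|(\cos\vartheta+i\omega\sin\vartheta)^k-e^{ik\omega\vartheta}\big|\le Ck\vartheta^2,\qquad |\omega|\le1,\ 0\le\vartheta\le\pi. \tag{4.2}$$
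It follows from the case $k=1$, since both bases have modulus at most one.

With $\kappa=d+2$ and $q_\pm=\max(\pm q,0)$, define
$$q^*(x)=\max_y|q(y)|w(x,y)^{-\kappa},\qquad q^\sharp(x)=\max_y q_+(y)w(x,y)^{-d-1}.$$
Then $q^*(y)\le w(x,y)^\kappa q^*(x)$. The gradient bound applied to $q\beta_{m,x}^\kappa$ gives
$$|\nabla q(x)|\le Cm\,q^*(x),\qquad q\in\mathcal P_m. \tag{4.3}$$

### 4.1. Proof of Theorem 3.1

**LEMMA 4.1.** *Let $0<\lambda<\lambda_*$ and $\theta>0$. There are $t<1$ and $C_1$ such that, with probability at least $1-\theta$, some function*
$$F(v)=\int_{|\xi|\le t}e^{i\xi\cdot v}\hat F(\xi)\,d\xi\quad\text{with}\quad F\ge0,\quad F(0)=1,\quad \|\hat F\|_{L^2}\le C_1 \tag{4.4}$$
*vanishes on $\Xi_\lambda$.*

*Proof.* Choose $t_0<t<1$ with $\lambda t_0^{-d}<\lambda_*$. By scaling, almost surely a nonzero nonnegative element of $\mathcal B_{t_0}$ vanishes on $\Xi_\lambda$. Being analytic, it is positive almost everywhere. By Fubini's theorem and stationarity, almost surely there is such an element that is positive at $0$. Multiply it by a nonnegative Schwartz function in $\mathcal B_{t-t_0}$ that is positive at $0$, normalize, and take $C_1$ large. $\square$

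Fix $\lambda<\lambda_*$ and $\theta>0$. Call $y\in\Xi_\lambda$ *usable* if $F(\cdot-y)$ vanishes on $\Xi_\lambda\setminus\{y\}$ for some $F$ as in (4.4). Let $V_R$ be the volume of $\{|v|\le R\}$. By the Mecke formula (Last and Penrose, 2017), the expected number of usable points in this ball is at least $(1-\theta)\lambda\tau_dV_R$.

In the Hilbert space $\mathcal B_1\cap L^2$, let $e_{y,0},\dots,e_{y,d}$ represent the value and the partial derivatives at $y$. For usable $y$, consider the $d+1$ functions
$$F(v-y),\qquad F(v-y)\sin\{(1-t)(v_j-y_j)\},\quad 1\le j\le d.$$
Since $F\ge0$, they vanish together with their gradients at all other points of $\Xi_\lambda$. Linear combinations with bounded coefficients therefore give a system $F_{y,j}$ biorthogonal to the $e_{y,j}$, with norms at most a constant $C_2$.

Let $\Pi$ be the orthogonal projection onto the span of the $e_{y,j}$ with $y$ usable and $|y|\le R$. Its rank $k$ is $d+1$ times the number of these points. The diagonal of its kernel is $\sum(\Pi F_{y,j})(v)e_{y,j}(v)$. This function has integral $k$, and it is at most $\tau_d$, the diagonal of the reproducing kernel of the whole space. Splitting the integral at $|v|=R+r$ gives
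$$k\le\tau_dV_{R+r}+kC_2\max_j\|e_{0,j}\|_{L^2(|v|>r)}.$$
Take expectations and let $R\to\infty$, $r\to\infty$ and $\theta\to0$, in that order. We obtain $(d+1)\lambda\le1$, so $\delta_*\ge d+1$.

For the upper bound we use Theorem 3.2(i), whose proof does not depend on it. Suppose $2^d<\delta<\delta_*$ and take $f=1$. Eventually $n<\dim\mathcal P_{\lfloor m/2\rfloor}$, so some nonzero $q\in\mathcal P_{\lfloor m/2\rfloor}$ vanishes on the sample. Then (2.1) cannot hold for $q^2$, which contradicts the existence of the MLE. $\square$

### 4.2. A one-sided sampling inequality

In this subsection and the next we assume (A), $\delta<\delta_*f_{\min}$ and $n\le N^2$. The case $n>N^2$ arises only when $\delta=0$ and is handled directly in Section 4.5.

**PROPOSITION 4.1.** *On an enlarged probability space there are an event $\Omega_n$ with $\Pr(\Omega_n^c)\le C/m$ and a random function $W\ge1$ with $\sup_xEW(x)^b\le C_b$ for every $b\ge1$, such that the following holds on $\Omega_n$. For all $q\in\mathcal P_m$ and $x\in S^d$,*
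$$q^*(x)\le W(x)\Big\{q^\sharp(x)+N\int w(x,y)^{-d-1}q_-(y)\,d\mu(y)\Big\}. \tag{4.5}$$
*Moreover, $N\int w(x,y)^{-d-1}d\mu(y)\le W(x)$.*

Choose $\lambda_1,\lambda_2$ and $\eta\in(0,1)$ with
$$(1+\eta)^d\lambda_*<\lambda_2<\lambda_1<f_{\min}/\delta.$$
Given a finite set $\mathcal X\subset S^d$ and a number $L_0$, call a site $z$ *good* if every $Q\in\mathcal P_{\lfloor(1+\eta)m\rfloor}$ with $|Q(z)|\ge\|Q\|_\infty/2$ satisfies
$$\|Q\|_\infty\le L_0\Big\{\sup_{B(z,L_0)}Q_++\max_{\mathcal X\cap B(z,L_0)}Q_-\Big\}.$$
An empty maximum is zero. The other sites are *bad*. Goodness depends only on $\mathcal X\cap B(z,L_0)$, and it is preserved when points are added.

**LEMMA 4.2.** *Let $\mathcal X$ be a Poisson process of intensity $\lambda_1N\sigma$. For each $\theta>0$ there is $L_0$ such that, for all large $m$, each site is bad with probability at most $\theta$.*

*Proof.* The probability is the same for all sites. For fixed $L_0$ and large $m$, the process in the coordinates $v\mapsto\exp_z(v/m)$ stochastically contains $\Xi_{\lambda_2}\cap\{|v|\le L_0\}$.

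If the assertion fails, there are sequences $L_0\to\infty$ and $m\to\infty$ along which $z$ is bad for the image of $\Xi_{\lambda_2}\cap\{|v|\le L_0\}$ with probability at least $\theta$. With probability at least $\theta$, this happens infinitely often. Normalize the offending polynomials so that $\|Q\|_\infty=1$. The functions $Q(\exp_z(v/m))$ are uniformly Lipschitz, so a subsequence converges locally uniformly to a bounded function $F$. It satisfies $F\le0$, $|F(0)|\ge1/2$ and $F=0$ on $\Xi_{\lambda_2}$.

Every line is a limit of rescaled great circles. By Montel's theorem, the restriction of $F$ to any line is entire of exponential type at most $1+\eta$. The Fourier transform of $F$ is thus supported in every slab $|\xi\cdot\omega|\le1+\eta$ with $|\omega|=1$, so $F\in\mathcal B_{1+\eta}$. Since $\lambda_2(1+\eta)^{-d}>\lambda_*$, such an $F$ exists with probability zero. $\square$

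The next lemma is deterministic. It shows that a small proportion of bad sites can be tolerated, however they are arranged.

**LEMMA 4.3.** *There are $\theta_1=\theta_1(d,\eta)>0$ and $R_0=R_0(d,\eta,L_0)$ with the following property. Let $R_0\le R\le m$, and suppose that $B(x,R)$ contains at most $\theta_1R^d$ bad sites. If $q\in\mathcal P_m$ and $q^*(x)=|q(x)|$, then*
$$|q(x)|\le L_0e^R\Big\{\sup_{B(x,2R)}q_++\max_{\mathcal X\cap B(x,2R)}q_-\Big\}.$$

*Proof.* We may assume $|q(x)|=1$. Put
$$\varepsilon=\eta/200,\quad k=\lceil(d!\,\theta_1)^{1/d}R\rceil,\quad j=\lfloor\eta R/40\rfloor,\quad r=\lceil8m/R\rceil.$$
Choose $\theta_1$ small and $R_0\ge L_0$ large, so that $2k\log(8/\varepsilon)\le\eta R/100$ and $2j\ge2k+\kappa$.

Let $y'$ be the orthogonal projection of $y$ on the tangent space at $x$. Since $\binom{k+d}{d}>\theta_1R^d$, there is a nonzero polynomial $g$ of degree at most $k$ on that space such that $g(my'/R)=0$ at each bad site $y\in B(x,R)$. Normalize it so that the maximum of $|g|$ on the unit ball is one. The extremal property of Chebyshev polynomials gives $|g(v)|\le(2|v|)^k$ for $|v|\ge1$. Define
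$$H(y)=g(my'/R)^2\beta_{r,x}(y)^{2j},\qquad Q=qH.$$
The degree of $Q$ is at most $m+2k+2jr\le(1+\eta)m$.

If $t=m\vartheta(x,y)/R\ge1$, then $H(y)\le(2t)^{2k}(4t)^{-2j}$ and $|q(y)|\le(2Rt)^\kappa$. Thus $0\le H\le1$ everywhere, and
$$|Q|\le R^\kappa4^{-j}\le4R^\kappa e^{-\eta R/30}\quad\text{outside }B(x,R). \tag{4.6}$$

To bound $\|Q\|_\infty$ from below, choose a unit tangent vector $\omega$ with $\max_{|t|\le1}|g(t\omega)|=1$. Write $g(t\omega)=a\prod_i(t-t_i)$, so that $|a|\prod_i(1+|t_i|)\ge1$. We restrict all polynomials to $x\cos z+\omega\sin z$ and average the logarithms of their moduli over the complex circle $|z|=\varepsilon R/m$.

By subharmonicity, the averages for $q$ and $\beta_{r,x}$ are nonnegative. The average of $\log|(m/R)\sin z-t_i|$ is at least
$$\log\max(|t_i|,\varepsilon/4)\ge\log\{(1+|t_i|)\varepsilon/8\}.$$
Indeed, subharmonicity gives this when $|t_i|\ge\varepsilon/4$, and $|\sin z|\ge|z|/2$ gives it otherwise. Since $|Q|\le e^{2\varepsilon R}\|Q\|_\infty$ on the circle,
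$$\|Q\|_\infty\ge e^{-2\varepsilon R}(\varepsilon/8)^{2k}\ge e^{-\eta R/50}. \tag{4.7}$$

Take a site where $|Q|\ge\|Q\|_\infty/2$. If $R_0$ is large, (4.6) and (4.7) place it in $B(x,R)$. It is good, because $Q$ vanishes at the bad sites of that cap. The lemma now follows from the definition of goodness, (4.7) and $Q_\pm\le q_\pm$. $\square$

*Proof of Proposition 4.1.* First let $\mathcal X$ be the Poisson process of Lemma 4.2. A cap $B(z,2R)$ with $R\ge1$ contains at most $C_0R^d$ sites. Fix $L_0$ by applying that lemma with $\theta=\theta_1/(2C_0)$. For a site $z$, let $R(z)$ be the least integer $R\ge R_0$ for which $B(z,2R)$ contains at most $\theta_1R^d$ bad sites.

The sites can be divided into a bounded number of classes, within each of which the caps $B(z,L_0)$ are disjoint. Hoeffding's inequality in each class gives
$$\Pr(R(z)>R)\le Ce^{-cR^d}.$$
Because $d\ge2$, it follows that $Ee^{bR(z)}\le C_b$ for every $b$. Hence
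$$W_{\mathcal X}(x)=C\max_z e^{2R(z)}w(x,z)^{-1}$$
satisfies $EW_{\mathcal X}(x)^b\le C_b\sum_zw(x,z)^{-b}\le C_b'$ for $b>d$.

Suppose that $R(z)\le m$ for all sites. Let $y$ attain the maximum defining $q^*(x)$. Submultiplicativity of $w$ shows that $q^*(y)=|q(y)|$. Apply Lemma 4.3 at $y$ with $R=R(z)$, where $z$ is a site nearest to $y$. For $y_1\in B(y,2R)$ we have
$$w(x,y)^{-\kappa}\le CR^{d+1}w(x,z)^{-1}w(x,y_1)^{-d-1}.$$
Therefore
$$q^*(x)/W_{\mathcal X}(x)\le q^\sharp(x)+\sum_{y\in\mathcal X}w(x,y)^{-d-1}q_-(y). \tag{4.8}$$

Now regard each observation as drawn from $\sigma$ with probability $f_{\min}$. Put $h=\max(1,\lfloor nf_{\min}/(2\lambda_1N)\rfloor)$. Then $h\asymp n/N$ and $h\lambda_1N\le(1-c)nf_{\min}$. Except on an event of probability at most $Ce^{-cn}$, the sample can therefore be coupled to contain $h$ independent, disjoint copies of $\mathcal X$.

Let $\Omega_n$ be the event that this holds and that $R(z)\le m$ for every site and every copy. Since $h\le CN$, a union bound gives $\Pr(\Omega_n^c)\le C/m$. Average (4.8) over the copies. As a harmonic mean is at most the arithmetic mean, (4.5) holds with $W$ a constant multiple of the average of the $W_{\mathcal X}$.

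Finally, add $1+N\int w(x,y)^{-d-1}d\mu(y)$ to $W(x)$. This term has a bounded exponential moment, because $f$ and $N/n$ are bounded. $\square$

The last assertion of the proposition implies that, for every function $g\ge0$,
$$\mu g\le C\int W(x)\sup_{B(x,1)}g\ d\sigma(x). \tag{4.9}$$

### 4.3. Proof of Theorem 3.2(i)

Put $A=2\kappa+2$ and $\Theta=\|W\|_{6A}\ge1$, so that $E\Theta^{6A}\le C$.

**LEMMA 4.4.** *On $\Omega_n$ the MLE exists, and $s=\hat s$ satisfies*
$$\|s^\sharp\|_4\le C\Theta,\qquad \mu|s|+\int\frac{s^*}W+\int(s^*)^{1/2}\le C\Theta^2,\qquad \|s\|_\infty\le CN^2\Theta^4.$$

*Proof.* Consider any $s\in\mathcal P_m$ with $\int e^s=1$ and $\mu s\ge0$, and put $I=\int(s^*)^{1/2}$. By (4.3), $s\ge s(y)-1$ on $B(y,c/(1+s^*(y)))$. Thus
$$e^{s(y)}\le C(1+s^*(y))^dN\int_{B(y,1)}e^s.$$
It follows that $s_+(y)\le CU(z)$ for $z\in B(y,1)$, where
$$U(z)=\log(2+s^*(z))+\log\Big(2+N\int_{B(z,2)}e^s\Big).$$
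Hence $s^\sharp(x)^4\le CN\int U^4w(x,\cdot)^{-d-1}$. Integration and Jensen's inequality give
$$\|s^\sharp\|_4\le C\|U\|_4\le C\log(2+I).$$

By (4.9), $\mu s_-\le\mu s_+\le C\Theta\log(2+I)$. Integrating (4.5) yields $\int s^*/W\le C\Theta\log(2+I)$, and the Cauchy-Schwarz inequality gives $I^2\le C\Theta^2\log(2+I)$. Thus $\log(2+I)\le C\Theta$, which proves the first two bounds. The third holds because $s^*\ge2^{-\kappa}\|s\|_\infty$ on a cap $B(y,1)$.

The set of polynomials under consideration is therefore compact, and it contains $0$. A maximizer of $\mu s$ over this set is $\hat s$. $\square$

These bounds control only $\int|\hat s|/W$. To remove the weight we prove higher integrability, for which we need to lower the degree of a polynomial by local dilations.

Let $L$ be large and $\rho$ small, with $t=\rho/L\ge1/m$, and put $\gamma=1+3/L$. Partition $S^d$ into the Voronoi cells of a maximal $\rho$-separated set. Each cell is convex, lies within distance $\rho$ of its center and has a bounded number of faces. Let $\Gamma(u)$ be the $u$-neighborhood of the cell boundaries, so that $\sigma(\Gamma(12t))\le C/L$. On the cell with center $z$ define
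$$T(\exp_zv)=\exp_z(v/\gamma).$$
The map $T$ is injective and moves points by at most $3t$. Its image contains the complement of $\Gamma(3t)$, and its Jacobian is $\gamma^{-d}(1+O(\rho^2))$. In the rest of this subsection, constants do not depend on $L$ or $\rho$.

**LEMMA 4.5.** *There is a positive integer $r=r(d)$ such that for every $u\in\mathcal P_{\lfloor(1+1/L)m\rfloor}$ there is $u'\in\mathcal P_m$ with*
$$\|u'-u\circ T\|_\infty\le CL^r\sup_{\Gamma(11t)}|u|+C\|u\|_\infty\Big\{\frac{L^r}{mt}+\frac{(m\rho)^{d+2}}m\Big\}.$$

*Proof.* Take a smooth nonincreasing function $a$, equal to $1$ on $[0,1-1/L]$ and to $0$ on $[1,\infty)$, with $\|a^{(j)}\|_\infty\le C_jL^j$. Let $Z_\ell$ be the reproducing kernel of the harmonics of degree $\ell$, and put $K_M=\sum_\ell a(\ell/M)Z_\ell$. The standard localization estimate (Narcowich, Petrushev and Ward, 2006; Dai and Xu, 2013, Section 2.6) states that, for some $r=r(d)$,
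$$|K_M(x,y)|\le C\|a\|_{C^r}M^d(1+M\vartheta)^{-d-1},\qquad \vartheta=\vartheta(x,y). \tag{4.10}$$

By Laplace's formula, $Z_\ell(x,y)/Z_\ell(x,x)$ is the average of $(\cos\vartheta+i\omega_1\sin\vartheta)^\ell$ over $\omega\in S^{d-1}$. Also $Z_\ell(x,x)=c_d\ell^{d-1}+O((1+\ell)^{d-2})$. Using (4.2) and replacing the sum over $\ell$ by an integral, we get
$$K_M(x,y)=M^d\big\{\Psi(M\vartheta)+O((1+M\vartheta)^2/M)\big\}. \tag{4.11}$$
Here $\Psi(v)$ is the average of $c_d\int_0^1a(b)b^{d-1}\cos(bv\omega_1)\,db$, so it is bounded and Lipschitz uniformly in $L$. The error term is uniform in $L$ because $a$ has total variation one.

Define $u'(x)=\int K_m(x,y)u(Ty)\,d\sigma(y)$. If $x\in\Gamma(7t)$, then $Ty\in\Gamma(11t)$ whenever $\vartheta(x,y)\le t$. In this case (4.10) shows that both $|u'(x)|$ and $|u(Tx)|$ obey the asserted bound.

Otherwise, let $V$ be the cell containing $x$. The caps of radius $t$ about $x$ and $Tx$ lie in $V$ and $T(V)$, respectively. Since $\gamma(1-1/L)\ge1+1/L$, the kernel $K_{\gamma m}$ reproduces $u$. Up to an error $CL^r\|u\|_\infty/(mt)$, therefore,
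$$u(Tx)-u'(x)=\int_V\big\{K_{\gamma m}(Tx,Ty)|\det DT(y)|-K_m(x,y)\big\}u(Ty)\,d\sigma(y).$$
For $y\in V$ we have $\gamma\vartheta(Tx,Ty)=\vartheta(x,y)+O(\rho^3)$. By (4.11) the expression in braces is $O(m^{d-1}(m\rho)^2)$. Since $\sigma(V)\le C\rho^d$, the lemma follows. $\square$

**PROPOSITION 4.2.** *There is $c_1>0$ such that $\|\hat s\|_{1+c_1}=O_{\rm p}(1)$.*

*Proof.* Write $s=\hat s$. Let $L$ range from a large constant to $m^{c_0}$, and put
$$\Lambda=L^A,\qquad t=L^{A+r+1}/m,\qquad \rho=Lt.$$
Let $\alpha\le1$ be a Hölder exponent of $f$. Choose $c_0>0$ so small that $\rho$, $t^\alpha$ and $\Lambda(m\rho)^{d+2}/m$ are all at most $1/L$. We work on the event
$$\mathcal E=\Omega_n\cap\{\Theta\le L^{1/12}\},\qquad \Pr(\mathcal E^c)\le C/L,$$
and estimate $Y_L=\mu(|s|1_{\{|s|>\Lambda\}})$.

*Step 1: removing the large values.* Let $S$ be the union of $\Gamma(12t)$ and the $L^2/m$-neighborhood of $\{s^*>\Lambda\}$. On this neighborhood $s^*\ge cL^2$, so Lemma 4.4 gives $\sigma(S)\le C\Theta^2/L$. With $k=\lfloor m/L\rfloor$, define
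$$\psi(x)=\int_SJ_k(x,y)\,d\sigma(y),\qquad u=(1-\psi)s\in\mathcal P_{m+k}.$$
Then $0\le\psi\le1$, $\int\psi=\sigma(S)$ and $|\nabla\psi|\le m/L$.

If $x\in\{s^*>\Lambda\}\cup\Gamma(11t)$, its distance $h$ from $S^c$ is at least $L^2/m$. At such a point $1-\psi(x)\le C(kh)^{d-2j}$ and $|s(x)|\le\Lambda(1+mh)^\kappa$. Taking $j$ in (4.1) large, we obtain
$$\psi\ge\tfrac12\quad\text{and}\quad|u|\le L^{-r-1}\qquad\text{on }\{s^*>\Lambda\}\cup\Gamma(11t). \tag{4.12}$$
In particular, $|u|\le\min(s^*,\Lambda)$ everywhere. Splitting according to whether $W\le L^{1/4}$ gives
$$\int|u|\le L^{1/4}\int\frac{s^*}W+\Lambda(\Theta L^{-1/4})^{6A}\le CL^{1/2}. \tag{4.13}$$

By (4.9),
$$\mu(\psi s_+)\le C\|W\|_4\|s^\sharp\|_4\|\psi+1/L\|_2\le C\Theta^3L^{-1/2}\le CL^{-1/4}.$$
Convexity gives $e^u\le e^s+\psi$. Consequently,
$$\Phi(u;\mu)\ge G(\mu)+\mu(\psi|s|)-2\mu(\psi s_+)-\int\psi\ \ge\ G(\mu)+\tfrac12Y_L-CL^{-1/4}. \tag{4.14}$$

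*Step 2: restoring the degree.* Lemma 4.5 and (4.12) give $u'\in\mathcal P_m$ with $\|u'-u\circ T\|_\infty\le C/L$. Since $\int e^u\le2$, a change of variables yields
$$\int e^{u'}\le\int e^u+C/L. \tag{4.15}$$

*Step 3: moving the sample.* The map $T$ is deterministic. Let $f^T$ be the density of $TX_1$. It vanishes outside the image of $T$, and $|f^T-f|\le C/L$ on the image. Put $\pi=(1-f^T/f)_+$.

Using fresh randomness, independently for each $i$, set $X_i''=X_i$ with probability $1-\pi(X_i)$. Otherwise draw $X_i''$ from the density $(f^T-f)_+/P\pi$. The $X_i''$ are independent with density $f^T$. Hence the points $X_i'=T^{-1}X_i''$ are independent with density $f$, and their empirical measure $\mu'$ has the same law as $\mu$.

Given the original sample and $W$, the conditional expectation of $|\mu'(u\circ T)-\mu u|$ is at most
$$\mu(\pi|u|)+\frac{\mu\pi}{P\pi}\int(f^T-f)_+|u|.$$
We have $\pi\le C/L$ on the image of $T$, and (4.12) applies outside the image. The first term is therefore at most $C\Theta^2/L$. For the second, use (4.13) and $E\mu\pi=P\pi$. Together with (4.14) and (4.15), this shows that on $\mathcal E$
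$$G(\mu')\ge\Phi(u';\mu')\ge G(\mu)+\tfrac12Y_L-Z,$$
where $Z\ge0$ and $E(Z1_{\mathcal E})\le CL^{-1/4}$.

*Step 4: comparing the two samples.* By Lemma 4.4, $G(\mu)+Y_L/2\le M$ on $\mathcal E$, where $M=CL^{1/6}$. Since $G\ge0$,
$$G(\mu')\wedge M\ge\big(G(\mu)+\tfrac12Y_L-Z\big)1_{\mathcal E},\qquad G(\mu)\wedge M\le G(\mu)1_{\mathcal E}+M1_{\mathcal E^c}.$$
The two left sides have the same expectation. Hence $E(Y_L1_{\mathcal E})\le CL^{-1/4}$, and
$$\Pr\big(\Omega_n\cap\{Y_L>L^{-1/8}\}\big)\le CL^{-1/8}.$$

Fix a large power of two $L_1$. With probability at least $1-CL_1^{-1/8}-o(1)$, we have $Y_L\le L^{-1/8}$ for all powers of two $L\in[L_1,m^{c_0}]$. On this event,
$$\mu|s|^{1+\varepsilon}\le L_1^{A\varepsilon}\mu|s|+\sum_L(2L)^{A\varepsilon}L^{-1/8}+C\|s\|_\infty^\varepsilon m^{-c_0/8}.$$
Lemma 4.4 now gives $\mu|s|^{1+\varepsilon}=O_{\rm p}(1)$ for a sufficiently small fixed $\varepsilon>0$.

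Finally, apply Jensen's inequality to the integral in (4.5), whose kernel has total mass at most $W(x)$. This gives
$$\int(s^*/W^2)^{1+\varepsilon}\le C\|s^\sharp\|_4^{1+\varepsilon}+C\mu|s|^{1+\varepsilon}=O_{\rm p}(1).$$
Every norm $\|W\|_b$ with $b<\infty$ is $O_{\rm p}(1)$, so Hölder's inequality proves the proposition with $c_1=\varepsilon/2$. $\square$

Since $D(f\|f_{\rm ml})=P\log f-P\hat s$, Lemma 4.4 and Proposition 4.2 prove Theorem 3.2(i) when $n\le N^2$.

### 4.4. Proof of Theorem 3.2(ii)

There are $\lambda<\lambda_*$, $\varepsilon>0$ and a cap of fixed radius $2\rho_0$ on which $(1+2\varepsilon)nf/N\le\lambda$ for large $n$. With probability tending to one, the sample can be coupled to lie in a Poisson process of intensity $(1+\varepsilon)nP$.

Consider the sites $z$ in the concentric cap of radius $\rho_0$. In the coordinates $y=\exp_z(v/m)$, the Poisson points within distance $\rho_0$ of $z$ have intensity at most $\lambda\tau_d$. Fix $\theta>0$, and call $z$ *successful* if some $F$ as in (4.4) vanishes at all these points. By Lemma 4.1 and Markov's inequality, at least half of the sites under consideration are successful with probability at least $1-2\theta$. Constants below may depend on $\theta$.

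For a successful site, identify $\mathbb R^d$ with the tangent space at $z$, put $m_1=\lceil tm\rceil$ and define
$$\tilde F(y)=\operatorname{Re}\int_{|\xi|\le t}\Big(z\cdot y+i\frac m{m_1}\xi\cdot y\Big)^{m_1}\hat F(\xi)\,d\xi\in\mathcal P_{m_1}.$$
By (4.2), $|\tilde F(y)-F(v)|\le C_2m(1-z\cdot y)$ on the whole sphere. With $r=\lfloor(m-m_1)/(2d+4)\rfloor$, set
$$Q_z(y)=\{\tilde F(y)+C_2m(1-z\cdot y)\}\,\beta_{r,z}(y)^{2d+4}\in\mathcal P_m.$$
Then $Q_z(z)=1$ and
$$0\le Q_z(y)\le C\{F(v)+w(z,y)^2/m\}\,w(z,y)^{-2d-4}.$$
At an observation, either $F(v)=0$ or $w(z,X_i)\ge\rho_0m$. In both cases $Q_z(X_i)\le Cm^{-1}w(z,X_i)^{-d-1}$. Also $\|Q_z\|_\infty\le C$, so $Q_z\ge1/2$ on $B(z,c)$.

Let $Q$ be the sum of the $Q_z$ over successful sites. Then $Q\ge0$ and $\mu Q\le C/m$, while the set $S=\{Q\ge1/2\}$ has $P(S)\ge c$. If the MLE exists, (2.1) gives $\int_Sf_{\rm ml}\le C/m$. Data processing for the partition $\{S,S^c\}$ then yields
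$$D(f\|f_{\rm ml})\ge c\log m-C.$$
This holds with probability at least $1-2\theta-o(1)$, and $\theta$ is arbitrary. $\square$

### 4.5. Proof of Theorem 3.3

(i) Write $\delta_n=N/n$ and $\varepsilon=\delta_n^{1/8}$, and let $\|\cdot\|$ be the norm of $L^2(P)$. The reproducing kernel $K$ of $\mathcal P_m$ in $L^2(P)$ satisfies $|K|\le N/f_{\min}$. Put
$$\zeta=\frac1n\sum_iK(\cdot,X_i)-1\in\mathcal P_m,$$
so that $(\mu-P)q=P(\zeta q)$ for $q\in\mathcal P_m$. The variable $n\|\zeta\|^2$ has mean $N-1$ and variance at most $2N+CN^2/n$. Thus $\|\zeta\|^2=(1+o_{\rm p}(1))\delta_n$.

Bernstein's inequality gives
$$\Pr(|\zeta(x)|>t)\le2\exp\{-c\min(t,t^2)/\delta_n\}. \tag{4.16}$$
Split $\zeta=\zeta_1+\zeta_2$, where $\zeta_1=\zeta1_{\{|\zeta|\le\varepsilon^2\}}$. For every fixed $b\ge1$, (4.16) implies
$$\sup_xE\{|\zeta_2(x)|^b+\phi(\zeta_2(x))\}\le C_b\exp(-c\delta_n^{-1/2}). \tag{4.17}$$

For $s\in\mathcal P_m$ put $h=s-\log f$, $h_0=s_0-\log f$, $g=s-s_0$ and $V(s)=P\{e^{h_0}\phi(g)\}$. The moment equations for $f_{\rm kl}$ give
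$$P\phi(h)=D_m+V(s),\qquad \Phi(s;\mu)-\Phi(s_0;\mu)=P(\zeta g)-V(s). \tag{4.18}$$
Where $|h|$ and $|h_0|$ are both at most $\varepsilon$, we have $g^2\le2(1+C\varepsilon)e^{h_0}\phi(g)$. Elsewhere $|g|\le C\{\phi(h)+\phi(h_0)\}/\varepsilon$. Hence, for every $s\in\mathcal P_m$,
$$|P(\zeta_1g)|\le(1+C\varepsilon)\|\zeta\|\sqrt{2V(s)}+C\varepsilon\{D_m+V(s)\}. \tag{4.19}$$
Similarly, $e^{h_0}\le C\phi(h_0)/\varepsilon^2$ where $|h_0|>\varepsilon$. Together with (4.17), this gives
$$V(s_0+\zeta)\le\tfrac12(1+C\varepsilon)\|\zeta\|^2+C\varepsilon^2D_m+o_{\rm p}(\delta_n). \tag{4.20}$$

We claim that $\hat s$ exists with probability tending to one and that
$$P\{\zeta_2(\hat s-s_0)\}=o_{\rm p}(\delta_n). \tag{4.21}$$
By passing to subsequences, it suffices to consider two cases.

If $n\le N^2$, existence follows from Lemma 4.4. The term in (4.21) containing $\hat s$ is controlled by Proposition 4.2, Hölder's inequality and (4.17). The term containing $s_0$ is controlled by taking expectations, since $P|s_0|\le C(1+D_m)\le C$.

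If $n>N^2$, apply (4.16) at the sites. It shows that $\zeta_2=0$ except with probability at most $CN\exp(-cN^{1/2})$. When $\zeta_2=0$, (4.18) and (4.19) show that $\Phi(s;\mu)\to-\infty$ as $\|s\|\to\infty$, so $\hat s$ exists. This proves the claim.

Now use $\Phi(\hat s;\mu)\ge\Phi(s_0+\zeta;\mu)$. By (4.18)–(4.21),
$$\big(\sqrt{V(\hat s)}-\|\zeta\|/\sqrt2\big)^2\le C\varepsilon V(\hat s)+o_{\rm p}(D_m+\delta_n).$$
Therefore $V(\hat s)=\delta_n/2+o_{\rm p}(D_m+\delta_n)$. Since $D(f\|f_{\rm ml})=D_m+V(\hat s)$, part (i) follows. This also completes the proof of Theorem 3.2(i) for $n>N^2$.

(ii) The case $\delta=\infty$ is covered by Theorems 3.1 and 3.2(ii). Suppose $0<\delta<\infty$, and put $Z(x)=(\mu-P)J_m(x,\cdot)$. Uniformly in $x$, we have $EZ(x)^2\ge c$ and $EZ(x)^4\le C$, so $E\|Z\|_1\ge c'$. Changing one observation changes $\|Z\|_1$ by at most $2/n$. Hence $\|Z\|_1\ge c'/2$ with probability tending to one.

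If the MLE exists, (2.1) gives $Z(x)=\int J_m(x,\cdot)(f_{\rm ml}-f)$, and so $\|f_{\rm ml}-f\|_1\ge\|Z\|_1$. Pinsker's inequality completes the proof. $\square$
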